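# Optimal Index Estimation in the Tail Single-index Model with Short Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the tail single-index model, the conditional quantiles above a fixed level depend on the covariates through one linear combination, and the rest of the distribution is unrestricted. We determine the minimax rate for estimating this combination when the extreme value index is a known constant $\gamma<-1/2$. We assume that the tail density is of exact power order, that the conditional endpoint is a nonconstant function of known Hölder smoothness $s\ge2$, and that the covariates have fixed dimension and a positive Lipschitz density on a ball. The rate is $n^{-\kappa}$, with
$$
\kappa=\frac{|\gamma|}{s+|\gamma|}\Big\{s+\max\Big(\frac12,\frac{|\gamma|}{2+|\gamma|}\Big)\Big\}.
$$
The bounds match up to constants for $\gamma\ne-2$, and up to a factor $\sqrt{\log n}$ for $\gamma=-2$. The rate is always faster than $n^{-1/2}$ and always slower than the rate for a known link. For $-2\le\gamma<-1/2$, it is attained by an asymptotically normal estimator. At $\gamma=-2$ there is a phase transition, beyond which the rate is attained by counting near-ties among residuals.

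*Key words and phrases:* boundary regression, extreme quantile, minimax rate, phase transition, semiparametric, single-index.

## 1. Introduction

Estimating extreme conditional quantiles with several covariates requires some form of dimension reduction. Xu, Wang and Li (2022) proposed to impose a single-index structure on the upper quantiles only. Working with heavy tails, they estimate the index at a fixed quantile level $\tau_0$, and argue that its error, of order $n^{-1/2}$, is negligible in the later steps. They suggest that the method extends to every extreme value index $\gamma$.

Their Remark 1 raises a basic question. It gives $\sqrt n f_Y/\sqrt{1-\tau_0}$ as the precision available at a level $\tau_0\to1$, where $f_Y$ is the conditional density at that quantile. This is of order $\sqrt n(1-\tau_0)^{\gamma+1/2}$. Moving into the tail is therefore costly when the tail is heavy, but should help when $\gamma<-1/2$. On the other hand, the most extreme observations are too sparse to resolve the unknown link. How much information about the index does the tail contain?

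Two lines of work bear on this question. The first concerns index models. At a central quantile level, $\sqrt n$-consistent estimators exist under smoothness conditions (Kong and Xia, 2012; Ma and He, 2016). For $\gamma>-1/2$ this order cannot be improved in general, because there are submodels with finite Fisher information. Gardes (2018), Aghbalou et al. (2024), and Yoshida (2022) study dimension reduction for tails, but do not give optimal rates for $\gamma<-1/2$.

The second line concerns regression with one-sided errors. For $\gamma<-1/2$, a parametric boundary is estimable at the rate $n^{-|\gamma|}$ (Ibragimov and Has'minskii, 1981; Smith, 1994; see also Chernozhukov, 2005). A univariate boundary of smoothness $s$ is estimable at the rate $n^{-s|\gamma|/(s+|\gamma|)}$ (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014). Selk, Tillier and Marigliano (2020) treat multivariate boundaries. The closest result to ours is the rate $n^{-(s+1/2)/(s+1)}$ for integrals of a boundary when $\gamma=-1$ (Korostelev and Tsybakov, 1993; Reiß and Selk, 2017). Our exponent agrees with theirs at $\gamma=-1$. Their lower bounds use the fact that perturbing the boundary changes its integral. Perturbing the link does not change the index, so a different argument is needed here.

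We answer the question for every constant $\gamma<-1/2$, under conditions $C_1$–$C_3$ of Section 3. To our knowledge, three features of the answer are new. First, the optimal rate for the index depends on the smoothness of the link at every finite $s\ge2$. An unknown link costs a power of $n$, whereas in regular single-index models it costs a constant. Second, the exponent changes form at $\gamma=-2$, where the tail density stops being square integrable. Neither the parametric nor the nonparametric boundary problem has a transition there. Third, a $\sqrt n$-estimator of the index need not be accurate enough for extreme quantiles. For $s=2$, it loses a power of $n$ as soon as $\gamma<-2/3$.

One lower bound covers both regimes. We reveal the order of magnitude of each error, which makes the experiment conditionally regular. The information in one observation is then limited by how accurately the other observations locate the link at its index value. A small-ball estimate for this accuracy produces the transition.

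Section 2 defines the estimators, Section 3 states the results, and Section 4 specifies the tuning constants. Section 5 lists what remains open. All proofs are in the Supplementary Material at the end.

## 2. Methodology

### 2.1 Notation and the tail single-index model

We observe independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $p\ge2$ is fixed. Let $\mathbb B$ and $\mathbb S$ be the closed unit ball and the unit sphere. The model of Xu, Wang and Li (2022) for the conditional quantiles is
$$
Q_\tau(Y|X)=G_\tau(X^T\beta_0),\qquad \tau\in(\tau_c,1), \tag{2.1}
$$
with $\tau_c\in(0,1)$ and $\beta_0\in\mathbb S$. The sign of $\beta_0$ is not identified, so we use the distance
$$d(\beta,\beta')=\min(\|\beta-\beta'\|,\|\beta+\beta'\|).$$

Throughout, $\gamma<-1/2$ and $\alpha=-1/\gamma\in(0,2)$. Write
$$
g=\lim_{\tau\to1}G_\tau,\qquad F_0(x)=g(x^T\beta_0),\qquad Z=X^T\beta_0,\qquad U=g(Z)-Y\ge0.
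$$
For $s\ge2$, let $\mathcal G$ consist of the functions on $[-1,1]$ whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. In particular, each member of $\mathcal G$ and its first derivative are $L$-Lipschitz. Define
$$
h=n^{-1/(\alpha s+1)},\qquad \varepsilon=h^s,\qquad \delta_n=\varepsilon\,h^{\max\{1/2,\;1/(1+2\alpha)\}}. \tag{2.2}
$$
Then $nh\varepsilon^\alpha=1$, and $\delta_n=n^{-\kappa}$ with $\kappa$ as in the abstract.

### 2.2 Two-step estimation

Proposition 2.1 of Xu, Wang and Li (2022) states that, under (2.1) and a linearity condition satisfied by Gaussian covariates, the population slope of a linear quantile regression is proportional to $\beta_0$. We cannot start from this statement, because it fails without further assumptions. The fitted line may pass below $G_{\tau_c}$, where the model says nothing.

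**Proposition 2.1.** *Let $X\sim N(0,I_2)$, let $\tau_c\in(0,1)$, and let $F$ be any continuous distribution function. There is a law with $Q_\tau(Y|X)=X_1^2+F^{-1}(\tau)$ for all $\tau\in(\tau_c,1)$, such that at no level $\tau\in(\tau_c,1)$ is the population slope of the linear quantile regression a multiple of $\beta_0=(1,0)^T$.*

Our estimators use three independent samples of size $n$. Splitting one sample into three changes only constants. The tuning constants $r,u_c,K$, and $\Lambda$ are specified in Section 4.

**First step.** Let $\mathcal F=\{x\mapsto f(x^T\beta):f\in\mathcal G,\ \beta\in\mathbb S\}$. Let $\mathcal A$ be the set of $F\in\mathcal F$ with $F(X_i)\ge Y_i$ for every observation in the first sample. This set is compact in the supremum norm and contains $F_0$. Choose
$$
\tilde F\in\operatorname*{argmin}_{F\in\mathcal A}\ \max_{F'\in\mathcal A}\int_{\mathbb B}\{F(x)-F'(x)\}_+^\alpha\,dx. \tag{2.3}
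$$
This is a selection by pairwise comparisons, in the spirit of Birgé (2006). Write $\tilde F(x)=\tilde g(x^T\tilde\beta)$, $\tilde Z=X^T\tilde\beta$, and $\tilde U=\tilde F(X)-Y$. Let $\tilde z$ maximize $|\tilde g'|$ over $[-1/2,1/2]$.

**Second step for $-2\le\gamma<-1/2$.** Divide $[-1,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. Let $\tilde m(z)$ be the average of the $X_i$ in the second sample whose $\tilde Z_i$ lies in the same interval as $z$, and let it be zero if there are none. Let the columns of $B$ be an orthonormal basis of $\tilde\beta^\perp$, and put
$$
W=\tilde g'(\tilde Z)B^T\{X-\tilde m(\tilde Z)\},\qquad \omega(z)=(r-|z-\tilde z|)_+,\qquad t=K\varepsilon.
$$
The centering of $X$ follows Robinson (1988) and Ma and Zhu (2012).

Fix a nonincreasing $C^2$ function $\psi$ that is constant on $(-\infty,-2]$, vanishes on $[3,\infty)$, and has $\psi'<0$ on $[-1,2]$. Let $\Psi(u)=\int_u^\infty\psi$. On the third sample, solve the convex problem
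$$
\hat\theta\in\operatorname*{argmin}_{\|\theta\|\le1}\sum_i\omega(\tilde Z_i)\Psi(\tilde U_i/t+W_i^T\theta),\qquad
\hat\beta=\frac{\tilde\beta+tB\hat\theta}{\|\tilde\beta+tB\hat\theta\|}. \tag{2.4}
$$
For inference, define
$$
\hat J(\theta)=-\sum_i\omega(\tilde Z_i)W_iW_i^T\psi'(\tilde U_i/t+W_i^T\theta),
$$
$$
\hat\Omega(\theta)=\sum_i\omega^2(\tilde Z_i)W_iW_i^T\psi^2(\tilde U_i/t+W_i^T\theta).
$$

**Second step for $\gamma<-2$.** Put $\lambda=(\Lambda h)^{1/(1+2\alpha)}$, $b=\lambda h$, and $\delta=\lambda\varepsilon$. Retain the observations in the third sample with $|\tilde Z_i-\tilde z|\le r$ and $\tilde U_i\le u_c/2$. Let $R_i(\beta)=\tilde g(X_i^T\beta)-Y_i$. Two retained observations *match at $\beta$* if
$$
|X_i^T\beta-X_j^T\beta|\le b\quad\text{and}\quad|R_i(\beta)-R_j(\beta)|\le K\delta.
$$
Let $N(\beta)$ be the largest number of disjoint pairs that match at $\beta$, and take
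$$
\hat\beta\in\operatorname*{argmax}_{\beta\in\mathbb S}N(\beta). \tag{2.5}
$$
Differencing neighbors to remove a nuisance function is a classical device (Yatchew, 1997). Here only a bounded number of exceptionally close pairs determines the estimate.

## 3. Theoretical properties

Let $\mathcal P$ be the class of laws that satisfy (2.1) and the following conditions, for a constant $M\ge1$.

$C_1$ The covariate $X$ takes values in $\mathbb B$. On $\mathbb B$, its density $f_X$ is $M$-Lipschitz and satisfies $M^{-1}\le f_X\le M$.

$C_2$ The endpoint $g$ belongs to $\mathcal G$, and $\max_{|z|\le1/2}|g'(z)|\ge M^{-1}$.

$C_3$ For every $z$, the map $\tau\mapsto G_\tau(z)$ is continuously differentiable on $(\tau_c,1)$, with
$$M^{-1}\le(1-\tau)^{1+\gamma}\,\partial_\tau G_\tau(z)\le M.$$

No linearity condition is imposed on $X$. Condition $C_2$ identifies the index. Condition $C_3$ is a two-sided version of the von Mises condition. We need no second-order condition, and no smoothness of $G_\tau(z)$ in $z$ for $\tau<1$.

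Integrating $C_3$ shows that $(g-G_\tau)/(1-\tau)^{1/\alpha}$ lies between $\alpha/M$ and $\alpha M$. Put $u_c=\alpha(1-\tau_c)^{1/\alpha}/(2M)$. The values $U\le u_c$ then arise only from levels $\tau>\tau_c$. Hence the law of $U$ given $X$ has a density $q(u|Z)$ on $[0,u_c]$ that depends on $X$ only through $Z$, and
$$
cu^{\alpha-1}\le q(u|Z)\le Cu^{\alpha-1}. \tag{3.1}
$$
In particular, $P(U\le u|X)\le Cu^\alpha$ for all $u\ge0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(p,\gamma,s,L,M,\tau_c)$.

Our main result concerns
$$
\mathcal R_n(x)=\inf_{\check\beta}\sup_{P\in\mathcal P}P\{d(\check\beta,\beta_0)>x\},
$$
where the infimum is over all estimators based on $n$ observations.

**Theorem 1.** *Let $\gamma<-1/2$, $s\ge2$, and $p\ge2$, and let $M$ be sufficiently large in terms of $(p,\gamma,L,\tau_c)$. If $\gamma\neq-2$, then for every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for all large $n$,*
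$$
\mathcal R_n(C_\eta\delta_n)\le\eta\qquad\text{and}\qquad\mathcal R_n(c_\eta\delta_n)\ge1-\eta.
$$
*If $\gamma=-2$, the same holds with $\delta_n/\sqrt{\log n}$ in place of $\delta_n$ in the second inequality.*

**Remark 1.** The lower bound holds even if $X$ is uniform on $\mathbb B$ and $U$ is independent of $X$, with a known law whose tail is exactly generalized Pareto. The loss relative to the parametric rate $n^{-|\gamma|}=\varepsilon h^{1/\alpha}$ is therefore caused by the link alone. For $s=2$, the exponents of $1/n$ are as follows.

| Target | $\gamma=-1$ | $\gamma=-2$ | $\gamma=-4$ |
|---|---|---|---|
| Index, from a central quantile | 1/2 | 1/2 | 1/2 |
| Link, with known index | 2/3 | 1 | 4/3 |
| **Index, with unknown link** | **5/6** | **5/4** | **16/9** |
| Index, with known link | 1 | 2 | 4 |

The upper bound in Theorem 1 follows from the next result.

**Theorem 2.** *Assume (2.1) and $C_1$–$C_3$, and choose the tuning constants as in Section 4.*

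*(a) If $-2\le\gamma<-1/2$, the estimator (2.4) satisfies $d(\hat\beta,\beta_0)=O_p(\delta_n)$. With $\theta_0=B^T\beta_0/(t\,\tilde\beta^T\beta_0)$,*
$$
(\hat\theta-\theta_0)^T\hat J(\hat\theta)\hat\Omega(\hat\theta)^{-1}\hat J(\hat\theta)(\hat\theta-\theta_0)\xrightarrow{d}\chi^2_{p-1}.
$$
*Both statements hold uniformly over $\mathcal P$.*

*(b) If $\gamma<-2$, then for every $\eta>0$ there are $\Lambda$ and $C_\eta$ such that the estimator (2.5) satisfies $\sup_{\mathcal P}P\{d(\hat\beta,\beta_0)>C_\eta\delta_n\}\le\eta$ for all large $n$.*

**Remark 2.** The two regimes have a simple interpretation. There are about $1/h$ index intervals of length $h$, and each gives a measurement of $\beta_0$ with error of order $\varepsilon$. Averaging them gives $\varepsilon h^{1/2}$. A much better measurement, with error $\lambda\varepsilon$, comes from two observations that lie within $\lambda h$ of each other in index value and within $\lambda\varepsilon$ of the endpoint. About $\lambda^{1+2\alpha}/h$ such pairs exist, so the best has $\lambda\asymp h^{1/(1+2\alpha)}$. This beats averaging exactly when $\alpha<1/2$.

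Finally, we return to extreme quantiles. For a function $F$ on $\mathbb B$, write $\|F\|_\alpha=(\int|F|^\alpha f_X)^{1/\alpha}$.

**Theorem 3.** *Assume (2.1) and $C_1$–$C_3$, with $\gamma<-1/2$ and $n$ large.*

*(a) With probability at least $1-e^{-1/h}$, we have $\|\tilde F-Q_\tau(Y|\cdot)\|_\alpha\le C\varepsilon$ simultaneously for all $\tau$ with $n(1-\tau)\le1/h$.*

*(b) For the same levels, every function $F(x)=f(x^T\beta)$, with $f$ measurable and $\beta\in\mathbb S$, satisfies $\|F-Q_\tau(Y|\cdot)\|_\alpha\ge c\,d(\beta,\beta_0)-C\varepsilon$.*

**Remark 3.** Part (a) covers all levels with $n(1-\tau)=O(1)$, and $\varepsilon$ is the rate of boundary regression with one covariate. If $\gamma<-s/(2s-1)$, then $\varepsilon$ is smaller than $n^{-1/2}$ by a power of $n$. By part (b), an index estimate with error of exact order $n^{-1/2}$ then prevents this rate, however the link is estimated and extrapolated.

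## 4. Tuning parameters selection

We take $r=\min\{1/8,1/(8LM)\}$, and $u_c$ as in Section 3. In either second step, $K$ is a sufficiently large constant, depending only on $(p,\gamma,s,L,M,\tau_c)$. The constant $\Lambda$ depends in addition on the error probability $\eta$. None of these constants changes with $n$.

The criterion (2.4) effectively uses of the order of $1/h$ observations, namely those within $O(\varepsilon)$ of the endpoint. This corresponds to the level $1-\tau_0\asymp n^{-s/(s+|\gamma|)}$. At that level, each index interval of length $h$ contains a bounded expected number of exceedances.

## 5. Discussion

Under $C_1$–$C_3$, Theorem 1 gives the minimax exponent of the index for all $\gamma<-1/2$. It gives the exact order except at $\gamma=-2$, where we have not closed the logarithmic gap.

The estimators use $\gamma$ and the other constants of the class, and we have not treated adaptation to them. The searches in (2.3) and (2.5) are global, and we make no claim of computational efficiency. Growing dimension, smoothness $s<2$, and an extreme value index that varies with the covariates are also outside our results.

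## Supplementary Material

### S1. The first step and the proof of Theorem 3

For $\beta\in\mathbb S$, put $\varrho=\{1-(\beta^T\beta_0)^2\}^{1/2}$. Then $\varrho\ge d(\beta,\beta_0)/\sqrt2$, and there is a unit vector $v\perp\beta$ with
$$
\beta_0=(\beta^T\beta_0)\beta+\varrho v. \tag{S.1}
$$

**Lemma 1.** *Every $F(x)=f(x^T\beta)$, with $f$ measurable, satisfies $\|F-F_0\|_\alpha\ge c\,d(\beta,\beta_0)$.*

*Proof.* Choose $|z_0|\le1/2$ with $|g'(z_0)|\ge1/M$. Then $|g'|\ge1/(2M)$ within $2r$ of $z_0$. If $\|x-z_0\beta_0\|\le r$, both $x$ and $x+rv$ lie in $\mathbb B$. The function $F$ takes the same value at these two points, while the values of $F_0$ differ by at least $r\varrho/(2M)$. Thus
$$
|F-F_0|^\alpha(x)+|F-F_0|^\alpha(x+rv)\ge\{r\varrho/(4M)\}^\alpha.
$$
Integrate over these $x$ and use $C_1$. ∎

**Lemma 2.** *With probability at least $1-e^{-1/h}$, we have $\|\tilde F-F_0\|_\alpha\le C\varepsilon$ and $d(\tilde\beta,\beta_0)\le C\varepsilon$.*

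*Proof.* The $\varepsilon$-entropy of $\mathcal G$ in the supremum norm is at most $C\varepsilon^{-1/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\mathcal F$ has an $\varepsilon$-net $\{F_j\}\subset\mathcal F$ with at most $e^{C/h}$ members. Put $A_j=(F_0-F_j-\varepsilon)_+\le2L$.

If $F\in\mathcal A$ and $\|F-F_j\|_\infty\le\varepsilon$, then $U_i\ge A_j(X_i)$ for all $i$. By (3.1), the latter event has probability at most $\exp(-cn\|A_j\|_\alpha^\alpha)$. Since $n\varepsilon^\alpha=1/h$, a union bound shows that, with probability at least $1-e^{-1/h}$, it occurs only for indices $j$ with $\|A_j\|_\alpha\le C\varepsilon$. As $(F_0-F)_+\le A_j+2\varepsilon$, we obtain
$$
\max_{F\in\mathcal A}\int_{\mathbb B}(F_0-F)_+^\alpha\le C\varepsilon^\alpha.
$$
Taking $F=\tilde F$ bounds $\int(F_0-\tilde F)_+^\alpha$. Since $F_0\in\mathcal A$, definition (2.3) gives the same bound for $\int(\tilde F-F_0)_+^\alpha$. Lemma 1 gives the second claim. ∎

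If $n(1-\tau)\le1/h$, then $|Q_\tau(Y|x)-F_0(x)|\le C(1-\tau)^{1/\alpha}\le C\varepsilon$. Theorem 3 follows from the two lemmas and the inequality $\|F+F'\|_\alpha\le C(\|F\|_\alpha+\|F'\|_\alpha)$. ∎

In S2 and S3 we condition on the first sample, on the event in Lemma 2, and take $n$ large. Changing the sign of $\beta_0$ and reflecting the links if necessary, we have $\|\tilde\beta-\beta_0\|\le C\varepsilon$. Put $\Delta=\tilde F-F_0$ and $D=\tilde g-g$. Then $\tilde U=U+\Delta(X)$ and $|D(Z)-\Delta(X)|\le C\varepsilon$. Consequently,
$$
\int_{-3/4}^{3/4}|D|^\alpha\le C\varepsilon^\alpha,\qquad
\|\Delta\|_\infty+\|D\|_\infty+\|D'\|_\infty=o(1), \tag{S.2}
$$
uniformly over $\mathcal P$. For the second assertion, $\Delta$ is $2L$-Lipschitz and $\|\Delta\|_\alpha\to0$, so $\Delta$ and $D$ tend to zero uniformly. So does $D'$, because it is $2L$-Lipschitz. It follows from $C_2$ and the choice of $\tilde z$ that
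$$
\min(|g'|,|\tilde g'|)\ge1/(2M)\quad\text{on }[\tilde z-2r,\tilde z+2r]\subset[-3/4,3/4]. \tag{S.3}
$$

### S2. Proof of Theorem 2(a)

Here $1/2\le\alpha<2$. The argument applies along any sequence of laws in $\mathcal P$, which gives uniformity.

**Step 1: the centering.** Let $m_\beta(z)=E(X|X^T\beta=z)$ and $m=m_{\beta_0}$. Parametrize the slice $\{x\in\mathbb B:x^T\beta=z\}$ as $x=O(z,\sqrt{1-z^2}\,w)$, where $w$ ranges over the unit ball of $\mathbb R^{p-1}$ and $O$ is a rotation with first column $\beta$. Then $m_\beta(z)$ is the ratio of the $w$-integrals of $xf_X(x)$ and $f_X(x)$. For two directions, the rotations can be chosen with $\|O-O'\|\le\|\beta-\beta'\|$. By $C_1$, $m_\beta(z)$ is therefore Lipschitz in $(\beta,z)$ for $|z|\le7/8$.

With probability tending to one, every interval of the partition that meets $[-3/4,3/4]$ contains at least $cn^{2/3}$ of the $\tilde Z_i$. Hoeffding's inequality and a union bound then give, with probability tending to one,
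$$
\|\tilde m(\tilde Z)-m(Z)\|\le C\zeta\quad\text{whenever }\omega(\tilde Z)>0,\qquad\zeta=\varepsilon+n^{-1/3}\log n. \tag{S.4}
$$
We condition on the second sample, on this event. Since $\alpha s\ge1$, we have $h^{1/2}\ge n^{-1/4}$. Together with $\varepsilon\le h^2$, this gives $\zeta=o(h^{1/2})$.

**Step 2: curvature and variance.** Let $A=\tilde U/t+W^T\theta_0$, $J=E\hat J(\theta_0)$, and $\Omega=E\hat\Omega(\theta_0)$. We have $\|W\|\le2L$ and $\|\theta_0\|\le C/K$.

Fix a unit vector $v\in\mathbb R^{p-1}$. Given $\tilde Z=z$ with $|z|\le3/4$, the variable $v^TB^TX$ has a bounded density. By (S.3),
$$
P\{\omega(\tilde Z)\ge r/2,\ |v^TW|\ge c\}\ge c_1,
$$
with constants not depending on $K$. Also $P\{|\Delta(X)|>t/2\}\le CK^{-\alpha}$. Fix $K$ so large that this probability is at most $c_1/2$, that $\|\theta_0\|\le1/2$, and that $|W^T\theta_0|\le1/2$.

If $|\Delta(X)|\le t/2$ and $U\le t$, then $A\in[-1,2]$, where $\psi$ and $-\psi'$ are bounded below by a positive constant. Since $P(U\le t|X)\ge c\varepsilon^\alpha$, both $v^TJv$ and $v^T\Omega v$ are at least $c/h$.

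Conversely, for $\|\theta\|\le1$, all summands in (2.4), $\hat J(\theta)$, and $\hat\Omega(\theta)$ vanish unless $\tilde U\le C\varepsilon$. Moreover,
$$
P(\tilde U\le C\varepsilon)\le C'E\{C\varepsilon+|\Delta(X)|\}^\alpha\le C''\varepsilon^\alpha. \tag{S.5}
$$
Thus all eigenvalues of $J$ and $\Omega$ are of exact order $1/h$.

**Step 3: bias.** We have
$$tB\theta_0=\beta_0/(\tilde\beta^T\beta_0)-\tilde\beta=\beta_0-\tilde\beta+O(\varepsilon^2).$$
Since $\tilde g'$ is Lipschitz,
$$
\tilde g(\tilde Z)+\tilde g'(\tilde Z)X^TtB\theta_0=\tilde g(Z)+O(\varepsilon^2).
$$
Define
$$
A^*=\{U+D(Z)\}/t-\tilde g'(Z)m(Z)^TB\theta_0,\qquad W^*=\tilde g'(Z)B^T\{X-m(Z)\}.
$$
By (S.4), $|A-A^*|+\|W-W^*\|\le C\zeta$ whenever $\omega(\tilde Z)>0$. In addition, $|\omega(\tilde Z)-\omega(Z)|\le C\varepsilon$ and $|tA^*-\tilde U|\le C\varepsilon$ everywhere. Therefore
$$
\|\omega(\tilde Z)W\psi(A)-\omega(Z)W^*\psi(A^*)\|\le C\zeta\,\mathbb I(\tilde U\le C\varepsilon).
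$$
The variable $\psi(A^*)$ is a function of $(U,Z)$, and by (S.2) it vanishes unless $U\le u_c$. By the tail single-index property, $E\{\psi(A^*)|X\}$ depends only on $Z$. Since $E(W^*|Z)=0$, the starred term has mean zero. Hence $S=\sum_i\omega(\tilde Z_i)W_i\psi(A_i)$ satisfies
$$
\|ES\|\le C\zeta/h=o(h^{-1/2}).
$$

**Step 4: the limit.** The summands of $S$ are independent and bounded, and $\operatorname{Var}(S)=\Omega+o(1/h)$. Lindeberg's theorem gives $\Omega^{-1/2}S\xrightarrow{d}N(0,I_{p-1})$.

By (S.5), the entries of $\hat J(\theta_0)$ and $\hat\Omega(\theta_0)$ have variance $O(1/h)$. Both matrices are Lipschitz in $\theta$ on the unit ball, with constant $C\#\{i:\tilde U_i\le C\varepsilon\}=O_p(1/h)$. Uniformly over $\|\theta-\theta_0\|\le h^{1/4}$, it follows that
$$
\hat J(\theta)=J+o_p(1/h),\qquad\hat\Omega(\theta)=\Omega+o_p(1/h).
$$
The criterion in (2.4) has gradient $-S$ at $\theta_0$, and Hessian $\hat J(\theta)$. On the sphere $\|\theta-\theta_0\|=h^{1/4}$, it exceeds its value at $\theta_0$ by at least $\{c-o_p(1)\}h^{-1/2}$. By convexity, $\hat\theta$ lies inside this sphere with probability tending to one. The first-order condition then gives
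$$
\hat\theta-\theta_0=J^{-1}S+o_p(h^{1/2}).
$$
This proves the chi-squared limit. Finally, $d(\hat\beta,\beta_0)\le t\|\hat\theta-\theta_0\|=O_p(\varepsilon h^{1/2})$. ∎

### S3. Proof of Theorem 2(b)

Here $\alpha<1/2$. The constants $c$ and $C$ do not depend on $\Lambda$. We use
$$
n^2b\delta^{2\alpha}=\Lambda,\qquad nb\delta^\alpha=\lambda^{1+\alpha}\to0,\qquad\delta\le b.
$$

**Step 1: there are many matches at $\beta_0$.** Place at least $c/h$ disjoint intervals of length $h$ in $[\tilde z-r/2,\tilde z+r/2]$. By (S.2) and Markov's inequality, at least half of these intervals $I$ satisfy $h^{-1}\int_I|D|^\alpha\le C\varepsilon^\alpha$.

On such an interval, a Taylor polynomial $H$ of $D$ satisfies $|D-H|\le C\varepsilon$ and $|D'-H'|\le C\varepsilon/h$. Thus $h^{-1}\int_I|H|^\alpha\le C\varepsilon^\alpha$. On polynomials of bounded degree over $[0,1]$, the $L_\alpha$ quasi-norm is equivalent to the $C^1$ norm. After rescaling, we obtain $|H'|\le C\varepsilon/h$, and hence $|D'|\le C\varepsilon/h$, on $I$.

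Subdividing these intervals gives at least $c/b$ disjoint bins of length $b$. On each bin, $D$ oscillates by at most $Cb\varepsilon/h=C\delta$. An observation with $Z$ in a bin and $U\le\delta$ is retained, by (S.2). Since $R_i(\beta_0)=U_i+D(Z_i)$, two such observations in the same bin match at $\beta_0$, provided $K\ge1+C$.

By (3.1), a given bin contains at least two such observations with probability at least $c(nb\delta^\alpha)^2$. The number of bins for which this happens thus has mean at least $c_2\Lambda$, for some constant $c_2>0$. Its variance is at most its mean, because increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983). With $k=\lceil c_2\Lambda/2\rceil$, Chebyshev's inequality gives
$$
P\{N(\beta_0)<k\}\le4/(c_2\Lambda). \tag{S.6}
$$

**Step 2: matches are rare at a wrong direction.** Fix $\beta\ne\pm\beta_0$, and take $\varrho$ and $v$ from (S.1). A retained observation has $|Z-\tilde z|\le2r$ and $U\le u_c$. On this set, the density of $(X,U)$ is at most $Cu^{\alpha-1}$.

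In the coordinates $z=X^T\beta$ and $w=X^Tv$,
$$
R(\beta)=U+\tilde g(z)-g(z\beta^T\beta_0+\varrho w).
$$
For fixed $z$, the relevant values of $w$ lie in a subinterval of $[-1,1]$. By (S.3), the last term is monotone there, with absolute slope between $\varrho/(2M)$ and $L\varrho$. Thus the map $w\mapsto R(\beta)-U$ sends Lebesgue measure to a measure with density at most $C/\varrho$, supported on an interval $[a_z,a_z+2L\varrho]$.

Let $f_\beta$ be the subdensity of $(X^T\beta,R(\beta))$ on the event that the observation is retained. Convolving the preceding bound with $Cu^{\alpha-1}$ gives
$$
f_\beta(z,y)\le C(\varrho+y-a_z)^{\alpha-1}\,\mathbb I(y>a_z,\ |z|\le1).
$$
Since $\alpha<1/2$, we obtain $\iint f_\beta^2\le C\varrho^{2\alpha-1}$.

Say that a pair *matches loosely* if it matches with tolerances $3b$ and $(K+2L)\delta$ in place of $b$ and $K\delta$. By the Cauchy–Schwarz inequality, the subdensity of the difference of two independent retained copies of $(X^T\beta,R(\beta))$ is at most $\iint f_\beta^2$. The expected number of loosely matching pairs therefore satisfies
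$$
\mu(\beta)\le Cn^2b\delta\varrho^{2\alpha-1}\le C\Lambda\{\delta/d(\beta,\beta_0)\}^{1-2\alpha}.
$$
Disjoint pairs are independent. Hence the probability that there are $k$ disjoint loosely matching pairs is at most $\mu(\beta)^k$.

**Step 3: uniformity in $\beta$.** Take a maximal $\delta$-separated subset of $\mathbb S$. A pair that matches at $\beta$ matches loosely at any net point within $\delta$ of $\beta$. At most $C2^{j(p-1)}$ net points have $d(\cdot,\beta_0)\in[2^j\delta,2^{j+1}\delta)$. Thus
$$
P\Big\{\sup_{d(\beta,\beta_0)>(2^{j_0}+1)\delta}N(\beta)\ge k\Big\}
\le C(C\Lambda)^k\sum_{j\ge j_0}2^{j\{p-1-k(1-2\alpha)\}}.
$$
Choose $\Lambda$ so that the bound in (S.6) is at most $\eta/3$ and $k(1-2\alpha)>p-1$. Then choose $j_0$ so that the last bound is at most $\eta/3$. Including the exceptional event of Lemma 2, we have, with probability at least $1-\eta$,
$$
d(\hat\beta,\beta_0)\le(2^{j_0}+1)\delta=(2^{j_0}+1)\Lambda^{1/(1+2\alpha)}\delta_n.\qquad∎
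$$

### S4. Proof of the lower bound in Theorem 1

We begin with the small-ball estimate. Let $(z_j,\sigma_j)$, $j\in\mathcal N$, be at most $n$ independent pairs. Suppose that $z_j$ has density at most $C$, and that $\sigma_j$ is independent of $z_j$, with $P(\sigma_j\le u)=u^\alpha$ on $[0,1]$. For a fixed point $z$, put $w_j=(z_j-z)/h$. For a polynomial $H$, write $\|H\|=\max_{[-2,2]}|H|$. Define
$$
\Pi_k(\mathcal N)=\min_{\deg H\le k,\ H(0)=1}\Big\{\|H\|^2+\sum_{j\in\mathcal N:\,|w_j|\le2}H(w_j)^2\,\frac{\varepsilon^2}{\sigma_j^2}\Big\}.
$$
This is a regularized Christoffel function. It measures the precision with which observations at the $z_j$, with noise levels $\sigma_j$, locate a smooth function at $z$.

**Lemma 3.** *For every $\alpha\in(0,2)$ there is an integer $k_0$ such that $P\{\Pi_{k_0}(\mathcal N)>x^{-2}\}\le Cx^{1+\alpha}$ for all $x>0$, uniformly in $n$, $z$, and $\mathcal N$.*

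*Proof.* Let $p_k(x)$ be the supremum of $P\{\Pi_k(\mathcal N)>x^{-2}\}$ over $n$, $z$, and $\mathcal N$. It suffices to consider $x\le1/2$. Put $\nu=1+1/\alpha$ and $y=\sqrt{2\nu}\,x$, and let
$$
A_j=(y\varepsilon/\sigma_j)^2\,\mathbb I(|w_j|\le2,\ \sigma_j>y\varepsilon)\in[0,1].
$$
The density of $w_j$ is at most $Ch$. Since $\alpha<2$,
$$\mu=\sum_jEA_j\le Cnh(y\varepsilon)^\alpha\le Cx^\alpha.$$
Chernoff's bound gives
$$
P\Big(\sum_jA_j\ge\nu\Big)\le(e\mu/\nu)^\nu\le Cx^{1+\alpha}.
$$

Call $j$ *sharp* if $|w_j|\le2$ and $\sigma_j\le y\varepsilon$. If there is no sharp index and $\sum_jA_j<\nu$, then the choice $H=1$ gives $\Pi_k\le1+\nu/y^2\le x^{-2}$.

If $j$ is sharp, multiplication of a polynomial by $1-w/w_j$ removes the $j$th term and preserves its value at zero. This factor is at most $4/|w_j|$ in absolute value on $[-2,2]$. Hence
$$
\Pi_k(\mathcal N)\le16w_j^{-2}\,\Pi_{k-1}(\mathcal N\setminus\{j\}).
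$$
The variable $\Pi_{k-1}(\mathcal N\setminus\{j\})$ is independent of $(w_j,\sigma_j)$. A union bound over $j$ therefore yields
$$
p_k(x)\le Cx^{1+\alpha}+Cx^\alpha\int_0^2p_{k-1}(4x/w)\,dw.
$$

Suppose that $p_{k-1}(x)\le Cx^a$ for all $x$, where $a\ge0$ and $a\ne1$. Since also $p_{k-1}\le1$, the integral is at most $Cx^{\min(a,1)}$. Thus
$$p_k(x)\le Cx^{\alpha+\min(a,1)}.$$
Start from $a=0$ at degree zero. If the exponent ever equals $1$, weaken it to $1-\alpha/2$. After finitely many steps it exceeds $1$, and one further step gives $1+\alpha$. ∎

**Step 1: a family of mixtures.** Let $X$ be uniform on $\mathbb B$, and let $U=\sigma V$, with $X$, $\sigma$, and $V$ independent. The law of $\sigma$ is as above. The density $q_0$ of $V$ is the square of a smooth function supported on $[1,v_0]$, where $v_0>1$ and $v_0^{-2}>1-\tau_c$. In particular, $q_0$ has finite Fisher information. For $u\le1$,
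$$
P(U\le u)=u^\alpha E(V^{-\alpha}),\qquad E(V^{-\alpha})>1-\tau_c.
$$
Thus $C_1$ and $C_3$ hold for large $M$.

Let $\phi$ be smooth and supported on $[-1,1]$, with $0\le\phi\le1$ and $\phi=1$ on $[-1/2,1/2]$. Define
$$
g_a(z)=Lz/2+f_a(z),\qquad
f_a(z)=c_0\varepsilon\sum_{|l|\le1+1/h}\ \sum_{k=0}^{k_0}a_{lk}(z/h-l)^k\phi(z/h-l).
$$
At most two values of $l$ contribute at any point, and $\varepsilon=h^s$. For small $c_0$, we therefore have $g_a\in\mathcal G$ and $g_a'\ge L/4$ whenever all $|a_{lk}|\le1$. So $C_2$ holds for large $M$.

Draw the $a_{lk}$ independently from a density that is the square of a smooth function supported on $[-1,1]$, and denote their joint density by $\pi$. Put $\beta_\vartheta=(\cos\vartheta,\sin\vartheta,0,\dots,0)^T$ and
$$
Y_i=g_a(X_i^T\beta_\vartheta)-\sigma_iV_i.
$$
Let $\mathbf P_\vartheta$ be the law of $(X_i,\sigma_i,Y_i)_{i\le n}$, averaged over $a$. We allow the estimator to use the $\sigma_i$, which can only make the problem easier.

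**Step 2: the score.** Write $z_i=X_i^T\beta_\vartheta$, $\xi_i=\partial z_i/\partial\vartheta$, and $q_i(u)=q_0(u/\sigma_i)/\sigma_i$. Bold letters denote the collections over $i\le n$. The conditional density of $\mathbf Y$ given the covariates and $\boldsymbol\sigma$ is
$$
\int\pi(a)\prod_jq_j\{g_a(z_j)-y_j\}\,da.
$$
It is smooth in $\vartheta$. Its score is $\sum_i\xi_iS_i$, where
$$
S_i=E\{g_a'(z_i)\ell_i\mid\mathbf z,\boldsymbol\sigma,\mathbf Y\},\qquad\ell_i=(q_i'/q_i)(U_i).
$$
Given $\mathbf z$, the $\xi_i$ are independent, centered, and bounded by one. They are also conditionally independent of $(\boldsymbol\sigma,\mathbf Y)$. Hence
$$
E\Big|\sum_i\xi_iS_i\Big|\le E\Big\{\sum_iE(S_i^2\mid\mathbf z,\boldsymbol\sigma)\Big\}^{1/2}. \tag{S.7}
$$

**Step 3: two bounds for each term.** Jensen's inequality gives $E(S_i^2|\mathbf z,\boldsymbol\sigma)\le C\sigma_i^{-2}$.

For a second bound, we integrate by parts in the prior, as in the van Trees inequality (Gill and Levit, 1995). We use a different direction for each observation. Let $v$ be a coefficient vector, depending on $(\mathbf z,\boldsymbol\sigma)$, with $f_v(z_i)=1$. The function
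$$
a\mapsto g_a'(z_i)\,\pi(a)\prod_jq_j\{g_a(z_j)-y_j\}
$$
is smooth and compactly supported, so its derivative in direction $v$ integrates to zero. This gives
$$
S_i=-E\Big[f_v'(z_i)+g_a'(z_i)\Big\{v^T\nabla\log\pi(a)+\sum_{j\ne i}f_v(z_j)\ell_j\Big\}\,\Big|\,\mathbf z,\boldsymbol\sigma,\mathbf Y\Big].
$$
Given $(\mathbf z,\boldsymbol\sigma)$, the coordinates of $\nabla\log\pi(a)$ and the $\ell_j$ are independent and centered. Since $|g_a'|\le L$,
$$
E(S_i^2|\mathbf z,\boldsymbol\sigma)\le C\Big\{f_v'(z_i)^2+\|v\|^2+\sum_{j\ne i}f_v(z_j)^2\sigma_j^{-2}\Big\}. \tag{S.8}
$$

Let $\Pi^{(i)}$ denote $\Pi_{k_0}(\{j:j\ne i\})$ at the point $z=z_i$, and let $H$ attain the minimum. Let $l$ be an integer nearest to $z_i/h$, and choose $v$ so that
$$
f_v(z)=\phi(z/h-l)\,H\{(z-z_i)/h\}.
$$
Then $f_v(z_i)=1$ and $|f_v(z_j)|\le|H(w_j)|\,\mathbb I(|w_j|\le2)$. By equivalence of norms on polynomials of degree at most $k_0$,
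$$\|v\|\le C\|H\|/\varepsilon,\qquad|f_v'(z_i)|\le C\|H\|/h\le C\|H\|/\varepsilon.$$
The right side of (S.8) is thus at most $C\varepsilon^{-2}\Pi^{(i)}$. Combining the two bounds,
$$
E(S_i^2|\mathbf z,\boldsymbol\sigma)\le C\varepsilon^{-2}T_i^{-2},\qquad T_i=\max\{\sigma_i/\varepsilon,\ (\Pi^{(i)})^{-1/2}\}. \tag{S.9}
$$

**Step 4: summation.** The variables $\sigma_i$ and $\Pi^{(i)}$ are independent. By Lemma 3,
$$
nP(T_i<x)\le Ch^{-1}\min(x^\alpha,x^{1+2\alpha}).
$$
For $0<u<1$, split the sum according to whether $T_i\ge u$, and integrate this bound. Using $\alpha<2$, we obtain
$$
\begin{aligned}
E\Big(\sum_iT_i^{-2}\Big)^{1/2}
&\le\{nE(T_1^{-2};T_1\ge u)\}^{1/2}+nE(T_1^{-1};T_1<u)\\
&\le Ch^{-1/2}\Big(1+\int_u^1x^{2\alpha-2}\,dx\Big)^{1/2}+Ch^{-1}u^{2\alpha}.
\end{aligned}
$$
Choose
$$
u=\begin{cases}h^{1/2},&\alpha>1/2,\\(h/\log n)^{1/2},&\alpha=1/2,\\h^{1/(1+2\alpha)},&\alpha<1/2.\end{cases}
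$$
In each case the preceding bound is at most $C/u$. By (S.7) and (S.9), the score has $L_1$ norm at most $C/(u\varepsilon)$, uniformly in $\vartheta$. Integration over $\vartheta$ gives
$$
\|\mathbf P_\vartheta-\mathbf P_0\|_{TV}\le C|\vartheta|/(u\varepsilon). \tag{S.10}
$$

**Step 5: reduction to testing.** Fix an integer $k\ge2/\eta$, and put $\vartheta_j=3jc_\eta u\varepsilon$ for $j=1,\dots,k$. For large $n$ and any estimator $\check\beta$, the events $\{d(\check\beta,\beta_{\vartheta_j})\le c_\eta u\varepsilon\}$ are disjoint. One of them has $\mathbf P_0$-probability at most $1/k$. By (S.10), its $\mathbf P_{\vartheta_j}$-probability is at most $1/k+Ckc_\eta$. This is at most $\eta$ for small $c_\eta$.

Since $\mathbf P_{\vartheta_j}$ is a mixture over $a$, the same bound holds for some fixed $a$, and hence for a law in $\mathcal P$ with index $\beta_{\vartheta_j}$. Finally, $u\varepsilon=\delta_n$ if $\gamma\ne-2$, and $u\varepsilon=\delta_n/\sqrt{\log n}$ if $\gamma=-2$. ∎

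### S5. Proof of Proposition 2.1

Put $A(w)=w(\tau_c-w)_+$ for $w\in[0,1]$, and define
$$
P(Y\le y|X)=F(y-X_1^2)+\operatorname{sgn}(X_2)\,A\{F(y-X_1^2)\}.
$$
The function $A$ is $\tau_c$-Lipschitz, and vanishes at zero and on $[\tau_c,1]$. So this is a continuous distribution function with the stated upper quantiles.

Suppose that the line $u+kX_1$ minimizes the population check loss at a level $\tau>\tau_c$. Let $w(z)=F(u+kz-z^2)$. The first-order conditions for the intercept and for the coefficient of $X_2$ are
$$
E\,w(X_1)=\tau,\qquad E|X_2|\cdot E\,A\{w(X_1)\}=0.
$$
The function $w$ is continuous and tends to zero at infinity. By the first equation, it exceeds $\tau_c$ somewhere. It therefore takes values in $(0,\tau_c)$ on an open interval, which contradicts the second equation. ∎
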